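\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\setlist[enumerate]{itemsep=0mm,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\vf}{\mathfrak{X}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\vPi}{\vec{\Pi}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Delocalization of Principal Vector Fields:\\ A Phase Transition for PCA on Riemannian Manifolds}
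\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the heat-kernel principal component analysis (PCA) of Hartmann, Li, and Mio undergoes a phase transition when the data fill only part of a $d$-dimensional manifold of bounded geometry. At scale $t$, and past the initial plateau of the spectrum, the first $n$ principal vector fields equidistribute on the support of the data if and only if $nt^d\to0$. The principal variances then obey a Weyl law governed by the volume of the support. They obey the Weyl law of the entire manifold if and only if $nt^d\to\infty$, in which case the principal vector fields spread evenly over the manifold, including the regions that contain no data. On closed manifolds, we obtain the decay of the variances with a remainder of optimal order and show that the eigenspace flag locks onto that of the Laplacian, both for the measure and for finite samples. In the critical window $n\asymp t^{-d}$, we express the limiting density of the principal vector fields through an obstacle problem on the tangent bundle. This law holds in an initial part of the window on every closed analytic manifold, and in the whole window on compact symmetric spaces, where it yields a sharp delocalization threshold.

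\bigskip
\noindent
{\em Keywords:} Principal component analysis, principal vector fields, heat kernel, phase transition, Weyl law, Grauert tube.

\medskip
\noindent
{\em 2020 Mathematics Subject Classification:} 62R30, 62H25, 58J50, 32U05
\end{abstract}

\section{Introduction}\label{S:intro}

In principal component analysis, the principal variances indicate how many modes of variation matter, and the principal directions indicate where the variation takes place. This paper determines the asymptotic behavior of both for the multi-scale PCA on Riemannian manifolds introduced by Hartmann, Li, and Mio \cite{HLM}.

Let $(M,g)$ be a $d$-dimensional manifold of bounded geometry with heat kernel $k_t$. In \cite{HLM}, a point $y\in M$ is represented by $v_y=\nabla_xk_t(\cdot,y)$, an element of the Hilbert space $\vf_2(M)$ of $L^2$ vector fields. A probability measure $\mu$ has mean field $\bar v=\int v_y\,d\mu(y)$ and covariance
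\begin{equation}
\Sigma_\mu=\int_M(v_y-\bar v)\otimes(v_y-\bar v)\,d\mu(y).
\end{equation}
The eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ of $\Sigma_\mu$ are the principal variances, and orthonormal eigenvectors $e_1,e_2,\ldots$ are the principal vector fields. They are computed in \cite{HLM} for the uniform distribution on a closed manifold. The questions left open there include the decay of the eigenvalues, the stability of the eigenspace flags, and the existence of phase transitions across scales. We answer these three questions for measures that fill a compact set $E\subsetneq M$ of positive volume.

There are two natural guesses for the decay. Since the heat kernel is concentrated near the diagonal for small $t$, one may expect the spectrum to depend only on $E$. Since solutions of the heat equation are determined by their values on $E$, one may also expect it to depend on all of $M$. Each guess is correct in its own range. Write $|B|$ for the volume of a set $B$, and $c_d$ for $(2\pi)^{-d}$ times the volume of the unit ball of $\real^d$. Theorem \ref{T:phase} shows that, for $tn^{2/d}\gg\log n$,
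\begin{equation}\label{E:twolaws}
\frac{\log(1/\sigma_n)}{tn^{2/d}}\to(c_dV)^{-2/d},
\qquad
V=\begin{cases}|E|,&\text{if }nt^d\to0,\\ |M|,&\text{if }nt^d\to\infty.\end{cases}
\end{equation}
The principal vector fields change along with the variances. Their mean energy density $\frac1n\sum_{j\le n}|e_j(x)|^2$ converges to the uniform density on $E$ in the first phase, and to the uniform density on $M$ in the second. The threshold $n\asymp t^{-d}$ cannot be moved in either direction, and no regularity of $\partial E$ is required.

In the second phase, the principal vector fields are essentially independent of the data. Theorem \ref{T:flags} shows that, on a closed manifold and at a fixed scale, $e_n$ is exponentially close to a combination of gradients of Laplace eigenfunctions whose frequencies lie in a window of bounded width. Thus, although there are infinitely many principal vector fields, only on the order of $t^{-d}$ of them are collectively confined to the vicinity of the data.

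The passage between the phases can be described exactly when $M$ is closed and analytic. A neighborhood of the zero section of $TM$ then carries a natural complex structure. Let $\varphi(z)=|z|^2/4$ for $z\in TM$, and let $\varphi_\tau$ be the largest plurisubharmonic function that is at most $\varphi$ everywhere and at most $-\tau$ on $E$. The sets $D_\tau=\{\varphi_\tau<\varphi\}$ form a growing family of neighborhoods of $E$. If $E$ is a Lipschitz domain, Theorem \ref{T:critical} gives the weak limit
\begin{equation}\label{E:critintro}
(4\pi t)^d\sum_{\sigma_j>e^{-\tau/t}}|e_j(x)|^2\longrightarrow\operatorname{vol}(D_\tau\cap T_xM),\qquad t\to0,
\end{equation}
for all but countably many $\tau$ in an interval that depends only on $M$. This interval is $(0,\infty)$ on spheres, flat tori, Grassmannians, and all other compact symmetric spaces. On these spaces, the principal vector fields reach every part of $M$ at a sharp critical value of $\tau$.

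Eigenvalue decay for smooth kernels has a long history. Widom \cite{Wid} treated convolution kernels on an interval, and Belkin \cite{Bel} gave distribution-free upper bounds for radial kernels on $\real^d$. For heat kernels on closed manifolds, Castillo, Kerkyacharian, and Picard \cite{CKP} estimated the entropy of the associated function spaces over the whole manifold. Stankewitz and Wahl \cite{SW} compare kernel matrices with their integral operators, taking a local Weyl law as a hypothesis. Our lower bounds use the counting method of Landau \cite{Lan} and the propagation of smallness theorem of Logunov and Malinnikova \cite{LM}. The bound $\sigma_n\ge\exp(-t\lambda_n-Cn^{1/d})$ on a closed manifold, where $\lambda_n$ is the $n$th Laplace eigenvalue, is a direct consequence of the known spectral inequalities \cite{LR,JL,BM}. To our knowledge, the threshold in \eqref{E:twolaws} and the distribution of the eigenvectors have not been determined before.

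The closest precedent for the eigenvalue count implied by \eqref{E:critintro} is the work of Finski \cite{Fin}, who describes the exponentially small eigenvalues of Toeplitz operators on projective manifolds by means of plurisubharmonic envelopes. The use of envelopes, peak functions, and local Bergman bounds comes from Berman \cite{Ber}. Pluripotential theory for Laplace eigenfunctions was initiated by Zelditch \cite{Zel}, whose results concern $E=M$. To locate the eigenvectors on the real manifold, we add a maximum principle along complexified geodesics in complex time. On the circle, our transition is analogous to the one found by Douglas and Kazakov \cite{DoK}, which occurs when non-intersecting Brownian bridges first fill the circle \cite{LW}.

\paragraph{Organization.} Section \ref{S:prelim} fixes notation and collects analytic facts. Section \ref{S:local} localizes the principal vector fields in space and frequency, and Section \ref{S:lower} bounds the principal variances from below. The phase transition is proven in Section \ref{S:phase}. Section \ref{S:flags} treats eigenvalue decay, flags, and samples on closed manifolds, and Section \ref{S:critical} treats the critical window. Section \ref{S:summary} discusses what remains open. Three technical lemmas are proven in the Appendix.

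\section{Preliminaries}\label{S:prelim}

Throughout, $M$ is connected, complete, of bounded geometry, and of dimension $d\ge1$. In particular, $|M|=\infty$ exactly when $M$ is non-compact. We write $d_g$ for the geodesic distance, $E_r=\{x: d_g(x,E)<r\}$, and $1_B$ for multiplication by the indicator of $B$. Unlabeled norms are $L^2$ norms on $M$, and $\ip{\cdot}{\cdot}$ is the inner product of $\vf_2(M)$. A {\em Lipschitz domain} is the closure of a nonempty bounded open set with Lipschitz boundary. The positive constants $c$ and $C$ may change from line to line.

Let $A=-\Delta$. Denote by $\Pi_\omega$ the spectral projection of $\sqrt A$ onto the frequencies in $[0,\omega]$, and by $\vPi_\omega$ the orthogonal projection of $\vf_2(M)$ onto the closure of $\nabla(\ran\Pi_\omega)$. We use the following standard facts.
\begin{enumerate}
\item (local Weyl law) By the short-time expansion of $k_t$ and Karamata's theorem,
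\begin{equation}\label{E:weyl}
\omega^{-d}\,\Pi_\omega(x,x)\to c_d\quad\text{and}\quad\omega^{-d}\tr\vPi_\omega(x,x)\to c_d
\end{equation}
as $\omega\to\infty$. Both quantities are bounded uniformly for $x\in M$ and $\omega\ge1$.
\item (Gaussian bound \cite{Gri}) Given $t_0,\delta>0$, for all $t\le t_0$, $r\ge0$, and $y\in M$,
\begin{equation}\label{E:gauss}
\|1_{\{d_g(\cdot,y)\ge r\}}v_y\|\le Ct^{-(d+2)/4}e^{-(1-\delta)r^2/4t}.
\end{equation}
\item (frequency bound) If $\omega^{-2}\le\min\{t,t_0\}$, the component of $v_y$ at frequencies at least $\omega$ has norm at most
\begin{equation}\label{E:freq}
C\omega^{(d+2)/2}e^{-t\omega^2}.
\end{equation}
This follows from \eqref{E:gauss} at time $\omega^{-2}$ and the spectral theorem.
\end{enumerate}

Define $U_tw(y)=\ip{w}{v_y}$ for $w\in\vf_2(M)$, so that $U_t\nabla F=Ae^{-tA}F$. Let $S_0w$ be $U_tw$ viewed as an element of $L^2(\mu)$, and let $Sw=S_0w-\int U_tw\,d\mu$. Then $\Sigma_\mu=S^*S$. Since $S$ is $S_0$ followed by an orthogonal projection of corank one, the singular values $s_j(S_0)$ satisfy
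\begin{equation}\label{E:interlace}
s_{j+1}(S_0)\le\sigma_j\le s_j(S_0).
\end{equation}

If $M$ is closed, let $\phi_j$, $j\ge0$, be a real orthonormal basis of eigenfunctions of $A$, with non-decreasing eigenvalues $\lambda_j=\omega_j^2\sim(j/c_d|M|)^{2/d}$. For $j\geq1$, we have $\sup|\phi_j|\le C\omega_j^{d/2}$, the fields $f_j=\nabla\phi_j/\omega_j$ are orthonormal, and
\begin{equation}\label{E:series}
U_tw=\sum_{j\ge1}\omega_je^{-t\lambda_j}\ip{w}{f_j}\phi_j.
\end{equation}

The next two lemmas hold whether or not $M$ is closed. Their proofs are in the Appendix.

\begin{lemma}\label{L:landau}
Let $B\subseteq M$ be bounded and measurable, $0<a<b$, and $\eta\in(0,1)$. As $h\to0$, the range of $\Pi_{b/h}-\Pi_{a/h}$ contains a subspace of dimension $\big(c_d|B|(b^d-a^d)+o(1)\big)h^{-d}$ on which $\|1_{M\setminus B}F\|\le\eta\|F\|$.
\end{lemma}

\begin{lemma}\label{L:small}
Let $F\in\ran\Pi_\omega$ be real with $\|F\|=1$. The following statements hold with constants independent of $F$ and $\omega$.
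\begin{enumerate}
\item For $\theta\in(0,1)$, there are $\epsilon_0,\gamma\in(0,1)$, depending only on $M$ and $\theta$, such that
\[
\sup_{2B}|F|\le C_\epsilon\,e^{2\epsilon\omega}\sup_G|F|^\gamma
\]
whenever $B$ is a ball of radius $\epsilon\le\epsilon_0$ and $G\subseteq B$ satisfies $|G|\ge\theta|B|$.
\item If $\mu$ is not singular with respect to the volume and $K\subseteq M$ is compact, there are $C,p_0>0$ such that $\|1_KF\|\ge1/2$ implies $\mu\{|F|>e^{-C(1+\omega)}\}\ge p_0$.
\end{enumerate}
\end{lemma}

\section{Localization of Principal Vector Fields}\label{S:local}

\begin{definition}
A probability measure $\mu$ is {\em solid} if its support $E$ is compact, $|E|>0$, and the density of its absolutely continuous part is positive almost everywhere on $E$. For $\rho>0$, we denote by $G_\rho$ the subset of $E$ where this density is at least $\rho$.
\end{definition}

This is the Erd\H{o}s--Tur\'an condition from the theory of orthogonal polynomials. It allows an arbitrary singular part on $E$, and it imposes no upper or lower bound on the density.

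\begin{definition}
A sequence of pairs $(n,t)$, with $n\to\infty$ and $t$ bounded above, is {\em admissible} if $tn^{2/d}/\log n\to\infty$. We write
\[
h=n^{-1/d},\qquad\kappa=t/h,\qquad L=t/h^2,
\]
so that $\kappa^d=nt^d$. The {\em scree profile} and the {\em energy density} are
\[
\ell(\alpha)=\frac1L\log\frac1{\sigma_{\lceil\alpha n\rceil}}\quad(0<\alpha\le1),
\qquad
p_n(x)=\frac1n\sum_{j\le n}|e_j(x)|^2.
\]
The {\em Weyl profile} of volume $V\in(0,\infty]$ is $W_V(\alpha)=(\alpha/c_dV)^{2/d}$.
\end{definition}

Sequences with $t$ fixed are admissible. Along any admissible sequence, fixed powers of $n$ and $1/t$ are $e^{o(L)}$. In particular, \eqref{E:gauss} gives $s_1(S_0)\le e^{o(L)}$, so the non-decreasing function $\ell$ is bounded below by $-o(1)$. All of our statements hold for any choice of orthonormal eigenvectors.

If $\sigma_j>0$, the score $Se_j$ has mean zero and norm $\sigma_j$ in $L^2(\mu)$. The eigenvalue equation therefore reads $\sigma_j^2e_j=\int v_y\,Se_j(y)\,d\mu(y)$. Hence, for every bounded operator $T$ on $\vf_2(M)$,
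\begin{equation}\label{E:basic}
\|Te_j\|\le\sigma_j^{-1}\sup_{y\in E}\|Tv_y\|.
\end{equation}

\begin{lemma}\label{L:local}
Let $\mu$ have compact support $E$, and let $(n,t)$ be admissible. Suppose that $\limsup\ell(\alpha)<a^2$ for some $\alpha\in(0,1]$ and $a>0$. Then $p=\frac1n\sum_{j\le\lceil\alpha n\rceil}|e_j|^2$ satisfies:
\begin{enumerate}
\item $\int_B(p-c_da^d)_+\to0$ for every bounded measurable set $B$;
\item $\int_{M\setminus E_r}p\to0$ for every $r>2a\limsup\kappa$.
\end{enumerate}
Consequently, $\alpha\le c_da^d|M|$, and $\alpha\le c_da^d|E_r|$ for every $r$ as in \textup{(ii)}.
\end{lemma}

\begin{proof}
There is $\delta>0$ such that eventually $\sigma_j^{-1}\le e^{(1-2\delta)a^2L}$ for all $j\le\lceil\alpha n\rceil$. By \eqref{E:basic} and \eqref{E:freq}, $\|e_j-\vPi_{a/h}e_j\|\to0$ uniformly in these $j$. Thus $p$ differs from $\frac1n\sum_j|\vPi_{a/h}e_j|^2$ by $o(1)$ in $L^1$. By Bessel's inequality, the latter function is at most $\frac1n\tr\vPi_{a/h}(x,x)$, which converges boundedly to $c_da^d$. This proves (i).

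If $r\ge2a\kappa$, then $r^2/4t\ge a^2L$, so (ii) follows from \eqref{E:basic} and \eqref{E:gauss}. The last assertion holds because $\int_Mp\to\alpha$.
\end{proof}

\section{Lower Bounds for Principal Variances}\label{S:lower}

Let $0<a<b$ and $h\le a$. If $F$ is in the range of $\Pi_{b/h}-\Pi_{a/h}$, the field $JF=\nabla A^{-1}e^{tA}F$ satisfies
\begin{equation}\label{E:lift}
U_tJF=F,\qquad\|JF\|=\|A^{-1/2}e^{tA}F\|\le e^{b^2L}\|F\|.
\end{equation}
Moreover, $J$ maps functions from disjoint frequency windows to orthogonal fields.

\begin{lemma}\label{L:lower}
If $\mu$ is solid and $(n,t)$ is admissible, then $\limsup\ell\le W_{|E|}$ pointwise. If also $\kappa\to\infty$, then $\limsup\ell\le W_{|M|}$.
\end{lemma}

\begin{proof}
Let $b^2>W_{|E|}(\alpha)$, with $b>0$. Choose $\rho$ and $a$ so small that $c_d|G_\rho|(b^d-a^d)>\alpha$. Lemma \ref{L:landau}, with $B=G_\rho$ and $\eta=1/2$, gives a space of dimension greater than $\lceil\alpha n\rceil$ on which $\|F\|^2_{L^2(\mu)}\ge\rho\|F\|^2/2$. By \eqref{E:lift}, \eqref{E:interlace}, and the min-max principle, $\sigma_{\lceil\alpha n\rceil}\ge ce^{-b^2L}$.

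If $b^2>W_{|M|}(\alpha)$, repeat the argument with a sufficiently large closed ball in place of $G_\rho$. Lemma \ref{L:small}(ii) now gives $\|F\|_{L^2(\mu)}\ge ce^{-C/h}\|F\|$. This suffices when $\kappa\to\infty$, because then $1/h=L/\kappa=o(L)$.
\end{proof}

The next proposition improves the first bound as soon as $\kappa$ stays away from zero. We enlarge $E$ by a volume $\delta$ lying within distance $2\epsilon$ of it. This lowers all frequencies by a relative amount of order $\delta$. In return, about $\delta n$ directions become hard to observe from $E$, at a cost of $e^{C\epsilon/h}$ each. In the product of the variances, the gain exceeds the loss when $\epsilon$ is small compared with $\kappa$.

\begin{proposition}\label{P:gain}
Let $\mu$ be solid and $\theta\in(0,1)$. There is $c_0=c_0(M,E,\theta)>0$ with the following property. Let $(n,t)$ be admissible, let $0<\epsilon\le c_0\min\{1,\liminf\kappa\}$, and let $O$ be a finite union of balls $B$ of radius $\epsilon$, each satisfying $|E\cap B|\ge\theta|B|$. Then
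\[
\limsup\int_0^1\ell\le\int_0^1W_{|E|}-c_0|O\setminus E|.
\]
\end{proposition}

\begin{proof}
In this proof, $c$ and $C$ depend only on $M$, $E$, and $\theta$. We take $c_0$ smaller than the radius $\epsilon_0$ of Lemma \ref{L:small}(i) for the parameter $\theta/4$. Then $O\subseteq E_2$. By Lemma \ref{L:lower}, we may assume that $\delta=|O\setminus E|>0$. Choose $G=G_\rho$ so that $|E\setminus G|\le\delta/2$ and $|G\cap B|\ge\theta|B|/2$ for each of the balls. With $V=|G\cup O|$, we have
\[
V\ge|E|+\delta/2,\qquad|O\setminus G|\le2\delta.
\]

Define $a$ by $c_dVa^d=1$, fix an integer $N\ge2$, and set $a_i=ia/N$. For $2\le i\le N$, let $Y_i$ be the space given by Lemma \ref{L:landau} for the set $G\cup O$, the window $(a_{i-1}/h,a_i/h]$, and $\eta=1/(2N)$. The orthogonal sum $Y=\bigoplus Y_i$ has dimension $q=(1-N^{-d}+o(1))n$. Every unit vector $F\in Y$ satisfies $\|1_{M\setminus(G\cup O)}F\|\le1/2$.

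Consider the restriction map $Y\to L^2(G)$, and an orthonormal basis of $Y$ consisting of its singular vectors. If a basis vector $F$ has singular value at most $1/2$, then $\|1_{O\setminus G}F\|^2\ge1/2$. By \eqref{E:weyl}, the number of such vectors is eventually at most
\[
2\int_{O\setminus G}\Pi_{a/h}(x,x)\,dvol(x)\le C\delta n.
\]
Each of them satisfies $\sup_B|F|\ge(2|O|)^{-1/2}$ on one of the balls $B$. By Lemma \ref{L:small}(i), there is $c_1>0$, independent of $n$, such that the set $\{x\in B:|F(x)|<c_1e^{-2\epsilon a/\gamma h}\}$ has volume less than $\theta|B|/4$. Its complement contains a subset of $G$ of volume at least $\theta|B|/4$. Thus the corresponding singular value is at least $c_2e^{-C\epsilon/h}$, with $c_2>0$ independent of $n$. Since $\mu\ge\rho\,vol|_G$, the product of all singular values of $Y\to L^2(\mu)$ is at least
\[
\exp\big(-C\delta\epsilon n/h-O(n)\big).
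\]

By \eqref{E:lift}, the map $U_t\colon JY\to Y$ multiplies $q$-dimensional volume by at least $\prod_i\exp(-a_i^2L\dim Y_i)$. The product $s_1(S_0)\cdots s_q(S_0)$ is at least the product of the singular values of $S_0|_{JY}$. Using \eqref{E:interlace} and $s_1(S_0)\le e^{o(L)}$, we obtain
\[
\frac1{nL}\sum_{j<q}\log\frac1{\sigma_j}\le c_dV\sum_{i=2}^Na_i^2(a_i^d-a_{i-1}^d)+\frac{C\delta\epsilon}{\kappa}+o(1).
\]
By Lemma \ref{L:lower}, the indices $q\le j\le n$ contribute at most $CN^{-d}+o(1)$ to $\int_0^1\ell$. As $N\to\infty$, the first term on the right converges to $\int_0^1W_V$. Therefore,
\[
\limsup\int_0^1\ell\le\int_0^1W_V+Cc_0\delta\le\int_0^1W_{|E|}-c\delta+Cc_0\delta,
\]
where the last step uses $V\ge|E|+\delta/2$ and $\delta\le|E_2|$. The claim follows for $c_0$ small.
\end{proof}

\section{The Phase Transition}\label{S:phase}

We need one more lemma, which shows that the Weyl law of $M$ is not attained at bounded $\kappa$. For closed $M$, set
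\[
\Gamma_n(t)=\sum_{j\le n}\Big(\log\frac1{\sigma_j}-t\lambda_j\Big),
\]
where the $\sigma_j$ are taken at scale $t$.

\begin{lemma}\label{L:excess}
Let $M$ be closed and $\mu$ be solid with $E\ne M$. For each $\kappa_0>0$, there is $c>0$ such that $\Gamma_n(t)\ge cn^{1+1/d}$ for all large $n$ and all $t\ge\kappa_0n^{-1/d}$.
\end{lemma}

\begin{proof}
Let $t'<t$. By \eqref{E:series}, the operator $S$ at scale $t$ is the product of the operator $S$ at scale $t'$ and an operator with singular values $e^{-(t-t')\lambda_j}$, $j\ge1$. The product of the first $n$ singular values is submultiplicative, being the norm of the $n$th exterior power. Hence $\Gamma_n$ is non-decreasing.

Let $a^2=2W_{|E|}(1)$. Choose $\kappa'\in(0,\kappa_0]$ so small that $r=3a\kappa'$ satisfies $|E_r|<|M|$. The sequence $(n,\kappa'h)$ is admissible. Lemma \ref{L:lower} and Lemma \ref{L:local}, applied along subsequences, show that it satisfies $\liminf\ell\ge W_{|E_r|}$. By Fatou's lemma and Weyl's law,
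\[
\liminf\frac{\Gamma_n(\kappa'h)}{\kappa'n^{1+1/d}}\ge\int_0^1\big(W_{|E_r|}-W_{|M|}\big)>0.
\]
The monotonicity of $\Gamma_n$ completes the proof.
\end{proof}

\begin{theorem}\label{T:phase}
Let $\mu$ be a solid measure with support $E\ne M$, and let $(n,t)$ be admissible. Denote by $\eta_n=\int_{M\setminus E}p_n$ the fraction of the energy that lies outside the support.
\begin{enumerate}
\item The following are equivalent:
\textup{(a)} $nt^d\to0$;
\textup{(b)} $\ell\to W_{|E|}$ pointwise;
\textup{(c)} $p_n\to1_E/|E|$ in $L^1(M)$;
\textup{(d)} $\eta_n\to0$.
\item We have $\ell\to W_{|M|}$ pointwise if and only if $nt^d\to\infty$. In this case, $p_n\to1/|M|$ in $L^1_{\mathrm{loc}}(M)$, where $1/\infty=0$.
\item If $E$ is a Lipschitz domain and $tn^{1/d}\to\kappa_0\in(0,\infty)$, then
\[
c\min\{1,\kappa_0\}\le\liminf\eta_n\le\limsup\eta_n\le C\min\{1,\kappa_0\},
\]
with $c$ and $C$ depending only on $M$ and $E$.
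\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{L:lower}, the functions $\ell$ are eventually uniformly bounded. We first relate $\eta_n$ to Proposition \ref{P:gain}. Suppose that $\eta_n\to\eta$ along a subsequence. If $\ell(\alpha)$ has a limit point less than $a^2$ along it, Lemma \ref{L:local}(i) with $B=E$ gives $\alpha\le c_da^d|E|+\eta$. Hence $\liminf\ell(\alpha)\ge W_{|E|}((\alpha-\eta)_+)$, and
\[
\liminf\int_0^1\ell\ge\int_0^1W_{|E|}-\eta\,W_{|E|}(1).
\]
It follows that, under the hypotheses of Proposition \ref{P:gain},
\begin{equation}\label{E:escape}
\liminf\eta_n\ge c_0|O\setminus E|/W_{|E|}(1).
\end{equation}

(i) Assume (a). Lemma \ref{L:local} applies with every $r>0$, and $|E_r|\to|E|$ as $r\to0$. Thus $\liminf\ell\ge W_{|E|}$, and (b) follows from Lemma \ref{L:lower}. For $a^2>W_{|E|}(1)$ and $r>0$, Lemma \ref{L:local} then gives
\[
\limsup\int_M\big(p_n-1_E/|E|\big)_+\le c_da^d|E_r|-1.
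\]
The right side can be made arbitrarily small. As both $p_n$ and $1_E/|E|$ are probability densities, (c) follows. Clearly, (c) implies (d).

If (a) fails, pass to a subsequence on which $\kappa$ is bounded away from zero. For small $\epsilon$, the ratio $|E\cap B(x,\epsilon)|/|B(x,\epsilon)|$ exceeds $1/2$ at a density point of $E$ and vanishes at some point outside $E$. The ratio is continuous in $x$ and $M$ is connected, so it equals $1/2$ for some ball $O$. Proposition \ref{P:gain} with $\theta=1/2$ shows that (b) fails, and \eqref{E:escape} shows that (d) fails.

(ii) If $\kappa\to\infty$, Lemmas \ref{L:local} and \ref{L:lower} give $\ell\to W_{|M|}$. Lemma \ref{L:local}(i) then gives $\int_B(p_n-1/|M|)_+\to0$ for every bounded $B$. This is the asserted convergence if $M$ is non-compact, and implies it if $M$ is closed, since $\int_Mp_n=1$.

Conversely, suppose that $\ell\to W_{|M|}$ and that $\kappa\to\kappa_0<\infty$ along a subsequence. Since $|E|<|M|$, part (i) forces $\kappa_0>0$. If $M$ is non-compact, then $\ell(1)\to0$, and Lemma \ref{L:local} gives $1\le c_da^d|E_1|$ for all small $a$, which is impossible. If $M$ is closed, bounded convergence and Weyl's law give $\Gamma_n(t)=o(nL)=o(n^{1+1/d})$. This contradicts Lemma \ref{L:excess}.

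(iii) The upper bound is trivial for $\kappa_0\ge1$. For $\kappa_0<1$, apply Lemma \ref{L:local} with $a^2=2W_{|E|}(1)$ and $r=3a\kappa_0$. It gives $\limsup\eta_n\le c_da^d|E_r\setminus E|\le C\kappa_0$.

For the lower bound, the cone condition provides $\theta>0$ such that $|E\cap B|\ge\theta|B|$ for all balls of radius at most $1$ centered in $E$. Take $\epsilon=c_0\min\{1,\kappa_0\}$ and cover $E_{\epsilon/2}$ by finitely many such balls of radius $\epsilon$. Their union $O$ satisfies $|O\setminus E|\ge c\epsilon$, so the claim follows from \eqref{E:escape}.
\end{proof}

\section{Eigenvalue Decay and Eigenspace Flags}\label{S:flags}

On a closed manifold, the second phase admits non-asymptotic estimates. They require only that $\mu$ have a nonzero absolutely continuous part.

\begin{theorem}\label{T:flags}
Let $M$ be closed, and suppose that $\mu$ is not singular with respect to the volume. There are $c,C>0$, depending only on $M$ and $\mu$, such that the following hold for all $t>0$.
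\begin{enumerate}
\item If $t\lambda_n\ge1$, then $-C\log(n+1)\le\log(1/\sigma_n)-t\lambda_n\le Cn^{1/d}$.
\item For all $n,j\ge1$,
\[
|\ip{e_n}{f_j}|\le\exp\big(C\max\{n,j\}^{1/d}-t|\lambda_n-\lambda_j|\big).
\]
\item Let $\mu_N$ be the empirical measure of $N$ independent samples from $\mu$. With probability at least $1-e^{-cN}$, \textup{(i)} and \textup{(ii)} hold for $\mu_N$, simultaneously for all $t>0$, $n\le cN$, and $j\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{L:small}(ii) with $K=M$ gives the spectral inequality
\begin{equation}\label{E:spectral}
\|F\|\le e^{Cn^{1/d}}\|F\|_{L^2(\mu)},\qquad F\in\operatorname{span}\{\phi_0,\ldots,\phi_n\}.
\end{equation}
For a given $n$, this is the only property of $\mu$ used in proving (i) and (ii).

(i) Let $w\in\operatorname{span}\{f_1,\ldots,f_n\}$. Since $U_tw$ is orthogonal to the constants in $L^2(M)$, the function $U_tw-\int U_tw\,d\mu$ has norm at least $\omega_1e^{-t\lambda_n}\|w\|$. By \eqref{E:spectral} and the min-max principle,
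\begin{equation}\label{E:sigmalow}
\sigma_n\ge\exp(-t\lambda_n-Cn^{1/d})
\end{equation}
for every $t>0$. If $t\lambda_n\ge1$ and $w\perp f_1,\ldots,f_{n-1}$, then \eqref{E:freq} gives
\begin{equation}\label{E:tail}
\sup_M|U_tw|\le(n+1)^Ce^{-t\lambda_n}\|w\|.
\end{equation}
Hence $\sigma_n\le(n+1)^Ce^{-t\lambda_n}$.

(ii) By \eqref{E:basic}, $|\ip{e_n}{f_j}|\le\sigma_n^{-1}\omega_je^{-t\lambda_j}\sup|\phi_j|$. Together with \eqref{E:sigmalow}, this settles the case $j\ge n$. Let $j<n$. We may assume $t\lambda_n\ge1$, since otherwise the claim is trivial for $C\ge1$. Write $Se_n=F+F'$, where $F'$ consists of the terms of index at least $n$ in \eqref{E:series}. By (i) and \eqref{E:tail},
\[
\|F\|_{L^2(\mu)}\le\sigma_n+\sup|F'|\le2(n+1)^Ce^{-t\lambda_n}.
\]
Thus \eqref{E:spectral} gives $\|F\|\le\exp(Cn^{1/d}-t\lambda_n)$. The coefficient of $\phi_j$ in $F$ is $\omega_je^{-t\lambda_j}\ip{e_n}{f_j}$, and the claim follows.

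(iii) We may assume $cN\ge1$. The sets $\{F>1\}$, with $F\in\operatorname{span}\{\phi_i:i\le cN\}$, form a class of Vapnik--Chervonenkis dimension at most $3cN$. The expected supremum of $|\mu_N-\mu|$ over this class is at most an absolute constant times $\sqrt c$ \cite[Section 8.3]{Ver}. Let $p_0$ be as in Lemma \ref{L:small}(ii). For small $c$, the bounded differences inequality shows that the supremum is at most $p_0/4$ with probability at least $1-e^{-cN}$. On this event,
\[
\mu_N\{|F|>e^{-C(1+\omega_n)}\}\ge p_0/2
\]
for every $n\le cN$ and every unit vector $F\in\operatorname{span}\{\phi_0,\ldots,\phi_n\}$. Hence $\mu_N$ satisfies \eqref{E:spectral} for these $n$, with a larger constant.
\end{proof}

\begin{remark}
By Lemma \ref{L:excess}, the remainder $Cn^{1/d}$ in (i) cannot be replaced by $o(n^{1/d})$, at any fixed scale and for any solid measure with $E\ne M$. The exponent in (ii) is at most $(\omega_n+\omega_j)(C-t|\omega_n-\omega_j|)$. Therefore, up to an error exponentially small in $\omega_n$, the field $e_n$ is a combination of the $f_j$ with $|\omega_j-\omega_n|\le C'/t$, and the same holds with the two bases interchanged. In this sense, the eigenspace flags of all non-singular measures agree up to a bounded shift in frequency, even when the measures have disjoint supports.
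\end{remark}

\section{The Critical Window}\label{S:critical}

In this section, $(M,g)$ is closed and real analytic, and all Hilbert spaces are complexified. Let $\pi\colon TM\to M$ be the projection, and let $m$ be the Liouville measure on $TM$, the product of $vol$ with Lebesgue measure on the fibers. We identify $M$ with the zero section and write
\[
\varrho(z)=|z|,\qquad\varphi=\varrho^2/4,\qquad X_r=\{\varrho<r\}.
\]
There exist $R\in(0,\infty]$ and a complex structure on the Grauert tube $X_R$ with the following properties, where psh stands for plurisubharmonic.
\begin{enumerate}[label=(G\arabic*)]
\item $M$ is a totally real analytic submanifold. For every geodesic $\gamma$, the map $a+ib\mapsto b\gamma'(a)$ is holomorphic where it takes values in $X_R$. The function $\varrho$ is psh and $\varphi$ is strictly psh, so each $X_r$ is Stein. In holomorphic coordinates, $m$ has density $\det(8\varphi_{j\bar k})$. See \cite{GS,LS}.
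\item Every $\phi_j$ extends holomorphically to $X_R$. Given $0<r<R$ and $\epsilon>0$, there is $C$ such that, for all $j$ and all holomorphic $F$ on $X_r$,
\[
\sup_{X_r}|\phi_j|\le Ce^{(r+\epsilon)\omega_j},\qquad|\hat F_j|\le Ce^{-(r-\epsilon)\omega_j}\sup_{X_r}|F|,
\]
where $\hat F_j=\int_MF\phi_j\,dvol$. This is a consequence of Boutet de Monvel's theorem \cite{BdM,Leb}.
\end{enumerate}
We fix any such $R$.

\begin{remark}\label{R:symmetric}
For a compact symmetric space $M=G/K$, one may take $R=\infty$; see \cite{Sz} for (G1) and \cite{Las} for the Laurent series theory behind (G2). Indeed, $TM=G_{\mathbb C}/K_{\mathbb C}$, the tube $X_r$ is the union of the sets $e^{iY}M$ with $Y\in\mathfrak g$ and $|Y|<r$, and $A$ is the Casimir operator. On an irreducible space of eigenfunctions of frequency $\omega$, the operator $Y$ has norm at most $|Y|\omega$, which gives the first estimate. The highest weight vectors $\psi$ of that space form a tight frame, and each is an eigenvector of some $iY$, $|Y|=r-\epsilon/2$, with eigenvalue at least $|Y|(\omega-C)$. Pairing $\psi$ with $F\circ e^{\pm iY}$ gives the second estimate.
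\end{remark}

\begin{definition}
For a Lipschitz domain $K\subseteq M$ and $\tau>0$, let
\[
\varphi_{K,\tau}=\sup\{u: u\text{ is psh on }X_R,\ u\le\varphi,\ u\le-\tau\text{ on }K\}.
\]
If the support $E$ of $\mu$ is a Lipschitz domain, the {\em droplet} at level $\tau$ is $D_\tau=\{\varphi_{E,\tau}<\varphi\}$.
\end{definition}

The droplets increase with $\tau$. The function $\varphi-(2\sqrt\tau-\varrho)_+^2/4$ is a convex increasing function of $\varrho$, so it is a competitor in the supremum. Hence $E\subseteq D_\tau\subseteq X_{2\sqrt\tau}$. The next lemma shows that $D_\tau$ is open.

\begin{lemma}\label{L:envelope}
The function $\varphi_{K,\tau}$ is psh. Moreover, let $u_i$ be psh functions on $X_R$, locally uniformly bounded above. If $\limsup u_i\le\varphi$ everywhere and $\limsup u_i\le-\tau$ almost everywhere on $K$, then $\limsup u_i\le\varphi_{K,\tau}$.
\end{lemma}

\begin{proof}
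Let $u$ be the upper semicontinuous regularization of $\varphi_{K,\tau}$ or of $\limsup u_i$. Then $u\le\varphi$, and $u$ is psh or identically $-\infty$. Regularization changes values only on a pluripolar set \cite{BT}, and such a set meets $M$ in a null set. Thus $u\le-\tau$ almost everywhere on $K$. It suffices to show that this holds at every $x\in K$, for then $u$ is a competitor.

Use holomorphic coordinates in which $M$ is $\real^d$. By the cone condition and Fubini's theorem, there is a real segment issuing from $x$ on which $u\le-\tau$ almost everywhere. By Wiener's criterion, a subset of full measure of the segment is not thin at $x$ in the complex line containing it. Hence $u(x)\le-\tau$.
\end{proof}

From now on $t\to0$. We write $a\preceq b$ if, for each $\epsilon>0$, we have $a\le e^{\epsilon/t}b$ for all small $t$, uniformly in the functions and indices involved. The series \eqref{E:series} defines $U_{\theta t}$ for complex $\theta$ with $\re\theta>0$.

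\begin{lemma}\label{L:growth}
Let $0<r<R$.
\begin{enumerate}
\item The function $U_{\theta t}w(z)$ is holomorphic in $(\theta,z)$, and $|U_{\theta t}w(z)|\preceq e^{\varphi(z)/(t\re\theta)}\|w\|$ locally uniformly on $\{\re\theta>0\}\times X_R$.
\item If $F$ is holomorphic on $X_r$ and $|F|\le e^{\varphi/t}$, then $|\hat F_j|\preceq e^{-t\lambda_j}$ for $\omega_j\le r/2t$.
\item If in addition $\hat F_j=0$ for $\omega_j\le r/2t$, then $|F|\preceq e^{(\varphi-(r-\varrho)^2/4)/t}$ locally uniformly on $X_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply (G2) to the radii in a finite $\epsilon$-net. Rounding a radius to the net costs a factor $e^{O(\epsilon)/t}$, and summation in $j$ costs a power of $1/t$. Part (i) then follows from $\varrho\omega-s\omega^2\le\varrho^2/4s$ with $s=t\re\theta$. For (ii), use the radius $2t\omega_j$, which gives the exponent $t\omega_j^2-2t\omega_j^2$.

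For (iii), the series $\sum\hat F_j\phi_j$ converges locally uniformly on $X_r$. It equals $F$ on $M$, and therefore everywhere. Thus, for $\varrho<r-2\epsilon$,
\[
|F|\le Ce^{r^2/4t}\sum_{\omega_j>r/2t}e^{-(r-\varrho-2\epsilon)\omega_j}.
\]
The claim follows from $r^2/4-r(r-\varrho)/2=\varphi-(r-\varrho)^2/4$.
\end{proof}

Call a family of subspaces $Y_t\subseteq\vf_2(M)$ {\em negligible at} $z\in X_R$ if
\[
\limsup_{t\to0}\ t\log\sup\{|U_tw(z)|:w\in Y_t,\ \|w\|\le1\}<\varphi(z).
\]
It is enough to verify the strict inequality along every sequence $t_i\le1/i$ and $w_i\in Y_{t_i}$ with $\|w_i\|\le1$. The following lemma is the link between the tube and positions on $M$.

\begin{lemma}\label{L:pseudolocal}
Let $K\subseteq M$ be closed. The space of fields that vanish outside $K$ is negligible at every $z\in X_R\setminus M$ with $\pi(z)\notin K$.
\end{lemma}

\begin{proof}
Take sequences $t_i$ and $w_i$ as above. Let $B$ be a small closed ball about $\pi(z)$ disjoint from $K$, and let $0<\tau_0<d_g(B,K)^2/4$. For real $\theta\in(0,1]$, the estimate \eqref{E:gauss} and Lemmas \ref{L:growth}(i) and \ref{L:envelope} give
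\begin{equation}\label{E:near}
\limsup_i\ \theta t_i\log|U_{\theta t_i}w_i|\le\varphi_{B,\tau_0}.
\end{equation}
The right side is independent of $\theta$, and is negative on a neighborhood of $\pi(z)$ in $X_R$.

Let $\gamma$ be the geodesic with $\gamma'(0)=z$. By (G1), the curve $z(\theta)=(\re\theta)\,\gamma'(-\im\theta)$ is holomorphic on the strip $0<\re\theta<R/|z|$. It satisfies $z(1)=z$ and $\varphi(z(\theta))=(\re\theta)^2\varphi(z)$. The functions
\[
\psi_i(\theta)=t_i\log\big|U_{\theta t_i}w_i(z(\theta))\big|-\varphi(z)\re\theta
\]
are subharmonic. By Lemma \ref{L:growth}(i), they are locally uniformly bounded above, and $\limsup\psi_i\le0$. Since $z(\theta)\to\pi(z)$ as $\theta\downarrow0$, \eqref{E:near} shows that $\limsup\psi_i<0$ on a real interval.

The regularization of $\limsup\psi_i$ is non-positive, is subharmonic or identically $-\infty$, and agrees with $\limsup\psi_i$ off a polar set. As an interval is not polar, the regularization is not identically zero. By the maximum principle, it is negative at $\theta=1$.
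\end{proof}

Let $P$ denote the orthogonal projection onto the span of the $e_j$ with $\sigma_j>e^{-\tau/t}$.

\begin{lemma}\label{L:kernel}
If $\mu$ is solid and $E$ is a Lipschitz domain, then $\ker P$ is negligible at every $z\in D_\tau\setminus M$.
\end{lemma}

\begin{proof}
Take $t_i\le1/i$ and $w_i\in\ker P$ with $\|w_i\|\le1$. Let $a_i=\int U_{t_i}w_i\,d\mu$ and $u_i=t_i\log|U_{t_i}w_i-a_i|$. Since $|a_i|\preceq1$, Lemma \ref{L:growth}(i) gives $\limsup u_i\le\varphi$, with locally uniform upper bounds. Since $\|Sw_i\|_{L^2(\mu)}\le e^{-\tau/t_i}$, we have $\mu\{u_i>-\tau+\delta\}\le e^{-2\delta i}$ for every $\delta>0$. By the Borel--Cantelli lemma and solidity, $\limsup u_i\le-\tau$ almost everywhere on $E$. Lemma \ref{L:envelope} now gives
\[
\limsup t_i\log|U_{t_i}w_i(z)|\le\max\{\varphi_{E,\tau}(z),0\}<\varphi(z).\qedhere
\]
\end{proof}

To count dimensions, fix $0<r<r'<R$ and put $\tilde\varphi=\varphi+(\varrho-r)_+^3$. Let $\cB$ be the Hilbert space of holomorphic functions on $X_{r'}$ with finite norm
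\[
\|F\|_\cB^2=(4\pi t)^{-d}\int_{X_{r'}}|F|^2e^{-2\tilde\varphi/t}\,dm.
\]
For a closed subspace $Z\subseteq\cB$, let $b_Z(z)$ be the supremum of $|F(z)|^2e^{-2\tilde\varphi(z)/t}$ over the unit ball of $Z$. Expansion in an orthonormal basis shows that
\begin{equation}\label{E:dim}
\int b_Z\,dm=(4\pi t)^d\dim Z.
\end{equation}
About any point of $X_r$, there are centered holomorphic coordinates $\zeta$ and a holomorphic polynomial $Q$ such that
\begin{equation}\label{E:normal}
\varphi=\re Q(\zeta)+|\zeta|^2/8+O(|\zeta|^3).
\end{equation}
By (G1), $m$ has density $1+O(|\zeta|)$ in these coordinates. The mean value inequality for $Fe^{-Q/t}$ against the weight $e^{-|\zeta|^2/4t}$, on the ball $|\zeta|\le t^{2/5}$, gives the first of the bounds
\begin{equation}\label{E:morse}
\limsup_{t\to0}b_\cB\le1\ \text{ on }X_r,\qquad b_\cB\le C\ \text{ on compact subsets of }X_{r'}.
\end{equation}
The second follows in the same way on balls of radius $\sqrt t$, since $\tilde\varphi$ is $C^2$. The last ingredient is proven in the Appendix.

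\begin{lemma}\label{L:peak}
Let $0<\tau_1<\tau_2$. For almost every $z\in X_r\setminus D_{\tau_2}$, every $\delta>0$, and all small $t$, there is $F\in\cB$ such that
\[
\|F\|_\cB\le1+\delta,\qquad|F(z)|\ge(1-\delta)e^{\varphi(z)/t},\qquad\sup_E|F|\le\delta e^{-\tau_1/t}.
\]
\end{lemma}

\begin{theorem}\label{T:critical}
Let $M$ be closed and real analytic, and let $\mu$ be a solid measure whose support is a Lipschitz domain. Let $\tau\in(0,R^2/4)$ be a continuity point of the monotone function $\tau\mapsto m(D_\tau)$. Then, as $t\to0$,
\[
\nu_t\coloneqq(4\pi t)^d\sum_{\sigma_j>e^{-\tau/t}}|e_j|^2\,dvol\ \longrightarrow\ \pi_*\big(m|_{D_\tau}\big)
\]
weakly. In particular, $(4\pi t)^d\,\#\{j:\sigma_j>e^{-\tau/t}\}\to m(D_\tau)$.
\end{theorem}

\begin{proof}
Choose $r>2\sqrt\tau$ in the definition of $\cB$. We prove that
\begin{equation}\label{E:goal}
\limsup\nu_t(M)\le m(D_\tau)\quad\text{and}\quad\liminf\nu_t(B)\ge m(D_\tau\cap\pi^{-1}B)
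\end{equation}
for every open $B\subseteq M$ with $|\partial B|=0$. The second inequality extends to all open sets by exhaustion, and the theorem then follows from the portmanteau theorem. We will use the identity
\begin{equation}\label{E:match}
(4\pi t)^d\,c_d|B|\,(r/2t)^d=m(X_r\cap\pi^{-1}B).
\end{equation}

\smallskip
{\em Upper bound.} Take $\tau<\tau_1<\tau_2<r^2/4$. Let $T\colon\cB\to L^2(\mu)$ be the restriction map, and let
\[
\cH=\{F\in\cB:\hat F_j=0\text{ whenever }\omega_j\le r/2t\}.
\]
By Weyl's law and \eqref{E:match}, $(4\pi t)^d\dim\cH^\perp\le m(X_r)+o(1)$. By \eqref{E:morse} and Lemma \ref{L:growth}(iii),
\begin{equation}\label{E:high}
b_\cH\to0\text{ on }X_r,\qquad\|T|_\cH\|\preceq e^{-r^2/4t}.
\end{equation}
Split $\cH^\perp=Z\oplus Z'$ orthogonally, where $Z$ is spanned by the singular vectors of $T|_{\cH^\perp}$ with singular values greater than $e^{-\tau_1/t}$. By Lemma \ref{L:growth}(i), the map $U_t\colon\vf_2(M)\to\cB$ has norm $\preceq1$. Hence $S_0=TU_t$ differs from an operator of rank at most $\dim Z$ by an operator of norm $\preceq e^{-\tau_1/t}$. By \eqref{E:interlace}, $\operatorname{rank}P\le\dim Z$ for small $t$.

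Let $z$ and $F$ be as in Lemma \ref{L:peak}, and write $F=F_\cH+F_Z+F_{Z'}$. For small $t$, \eqref{E:high} gives $\|T(F_Z+F_{Z'})\|\le2\delta e^{-\tau_1/t}$. Since $TZ\perp TZ'$, we get $\|F_Z\|_\cB\le2\delta$. By \eqref{E:morse} and \eqref{E:high},
\[
|F_{Z'}(z)|\,e^{-\varphi(z)/t}\ge1-3\delta-o(1).
\]
As $\delta$ is arbitrary, $\liminf b_{Z'}\ge1$ almost everywhere on $X_r\setminus D_{\tau_2}$. Fatou's lemma and \eqref{E:dim} yield
\[
\limsup\,(4\pi t)^d\dim Z\le m(X_r)-m(X_r\setminus D_{\tau_2})=m(D_{\tau_2}).
\]
Letting $\tau_2\downarrow\tau$ proves the first inequality in \eqref{E:goal}.

\smallskip
{\em Lower bound.} Write $\vPi=\vPi_{r/2t}$, and consider the contraction $\Lambda=\vPi1_B(I-P)$, which has rank $O(t^{-d})$. In terms of Hilbert--Schmidt norms,
\[
\|\vPi1_B\|_{HS}^2\le\|1_BP\|_{HS}^2+\|\Lambda\|_{HS}^2.
\]
Fix $\delta>0$, and let $Y\subseteq\ker P$ be spanned by the right singular vectors of $\Lambda$ with singular values at least $\delta$. By \eqref{E:weyl} and \eqref{E:match},
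\begin{equation}\label{E:hs}
m(X_r\cap\pi^{-1}B)\le\nu_t(B)+(4\pi t)^d\dim Y+C\delta^2+o(1).
\end{equation}
It remains to bound $\dim Y$.

For $w\in Y$, let $F=U_t(1_Bw)$. Then $\hat F_j=\omega_je^{-t\lambda_j}\ip{1_Bw}{f_j}$, so \eqref{E:morse} and Lemma \ref{L:growth}(ii) give
\begin{equation}\label{E:inverse}
\delta\|w\|\le\|\vPi1_Bw\|\preceq\|F\|_\cB.
\end{equation}
In particular, the space $Y'=U_t(1_BY)\subseteq\cB$ has the same dimension as $Y$. We claim that $b_{Y'}(z)\to0$ for $z\notin M$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\pi(z)\notin\overline B$. This follows from \eqref{E:inverse} and Lemma \ref{L:pseudolocal}.
\item $z\in D_\tau\cap\pi^{-1}B$. Write $F=U_tw-U_t(1_{M\setminus B}w)$, apply Lemma \ref{L:kernel} to the first term and Lemma \ref{L:pseudolocal} to the second, and use \eqref{E:inverse}.
\item $\varrho(z)>r$. Here $\tilde\varphi>\varphi$, so the claim follows from \eqref{E:inverse} and Lemma \ref{L:growth}(i). The convergence is uniform near $\partial X_{r'}$.
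\end{enumerate}
By (c) and \eqref{E:morse}, the functions $b_{Y'}$ are uniformly bounded, and $\limsup b_{Y'}\le1$ on $X_r$. Hence \eqref{E:dim} gives
\[
\limsup\,(4\pi t)^d\dim Y\le m\big((X_r\cap\pi^{-1}B)\setminus D_\tau\big).
\]
Substituting into \eqref{E:hs} and letting $\delta\to0$ proves the second inequality in \eqref{E:goal}.
\end{proof}

\begin{corollary}\label{C:threshold}
Let $M$ be a compact symmetric space, and let $\mu$ be a solid measure whose support $E\ne M$ is a Lipschitz domain. The critical level
\[
\tau_c=\inf\{\tau:\pi(D_\tau)\text{ is dense in }M\}
\]
depends only on $M$ and $E$, and satisfies $\max_xd_g(x,E)^2/4\le\tau_c<\infty$. If $0<\tau<\tau_c$, then $\nu_t(B)/\nu_t(M)\to0$ for some ball $B$. If $\tau>\tau_c$, then $\liminf\nu_t(B)/\nu_t(M)>0$ for every ball $B$.
\end{corollary}

\begin{proof}
By Remark \ref{R:symmetric}, Theorem \ref{T:critical} applies to all but countably many $\tau>0$. Since $D_\tau$ is open and nonempty, the limit measure is nonzero and its support is the closure of $\pi(D_\tau)$. The last two assertions follow because $\nu_t$ is monotone in $\tau$.

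If $4\tau<d_g(x,E)^2$, then \eqref{E:basic} and \eqref{E:gauss} show that $\nu_t(B)/\nu_t(M)\to0$ for a small ball $B$ about $x$. This gives the lower bound for $\tau_c$. As $\tau\to\infty$, the functions $\varphi_{E,\tau}$ decrease to a limit that is psh or identically $-\infty$. The limit equals $-\infty$ on the non-pluripolar set $E$, so the second alternative holds. The open sets $D_\tau$ therefore exhaust $TM$, and one of them contains $M$. Hence $\tau_c<\infty$.
\end{proof}

\section{Summary and Discussion}\label{S:summary}

We have shown that heat-kernel PCA has two phases, separated by the window $n\asymp t^{-d}$. Before the window, the principal vector fields remain on the support of the data, and the variances measure the volume of the support. Inside it, the fields leave the support, and on compact symmetric spaces they reach the whole manifold at a sharp critical level. After it, the variances measure the volume of the manifold and, if the manifold is closed, the eigenspace flag is essentially that of the Laplacian. Theorem \ref{T:flags} shows that this last phase is already present in samples whose size is a large multiple of $t^{-d}$.

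Some questions remain open. The exact law in the critical window uses analyticity and is limited by the radius of the Grauert tube. For metrics that are only smooth, we have the two-sided bounds of Theorem \ref{T:phase}(iii), but we do not know whether a limit exists. On a non-compact manifold at a fixed scale, our results give $\log(1/\sigma_n)=o(n^{2/d})$ without identifying the rate. We have not treated singular measures or the discrete models RiePCA and GraphPCA of \cite{HLM}.

\appendix
\section{Appendix}

\subsection{A Concentration Estimate}

\begin{proof}[Proof of Lemma \ref{L:landau}]
We follow \cite{Lan}. Let $\Pi=\Pi_{b/h}-\Pi_{a/h}$, and let $\beta_i\in[0,1]$ be the eigenvalues of $\Pi1_B\Pi$. By \eqref{E:weyl}, $h^d\sum\beta_i\to c_d|B|(b^d-a^d)$. It suffices to show that
\begin{equation}\label{E:plunge}
\sum\beta_i(1-\beta_i)=\|1_{M\setminus B}\Pi1_B\|_{HS}^2=o(h^{-d}),
\end{equation}
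for then the eigenvectors with $\beta_i\ge1-\eta^2$ span the required space.

Let $\psi$ be an even Schwartz function with compactly supported Fourier transform. By \eqref{E:weyl},
\[
h^d\big\|\big(\Pi-\psi(h\sqrt A)\big)1_B\big\|_{HS}^2\to c_d|B|\int_0^\infty|1_{(a,b]}(\omega)-\psi(\omega)|^2\,d(\omega^d).
\]
The right side is arbitrarily small for a suitable $\psi$. The kernel of $\psi(h\sqrt A)$ is $O(h^{-d})$. By finite propagation speed for the wave equation, it vanishes where $d_g(x,y)>Ch$. Therefore,
\[
\|1_{M\setminus B}\,\psi(h\sqrt A)1_B\|_{HS}^2\le Ch^{-2d}\int_B\big|\{x\notin B:d_g(x,y)\le Ch\}\big|\,dvol(y).
\]
This is $o(h^{-d})$ by the Lebesgue density theorem and dominated convergence, which proves \eqref{E:plunge}.
\end{proof}

\subsection{Propagation of Smallness}

We use the following case of \cite[Theorem 5.1]{LM}. Let $\Omega\subseteq\real^{d+1}$ be a bounded domain, and let $u$ solve $\operatorname{div}(\mathsf a\nabla u)=0$ in $\Omega$, where $\mathsf a$ is symmetric, uniformly elliptic, and Lipschitz. Suppose that $\mathcal G,\mathcal K\subseteq\Omega$ are at distance greater than $\rho$ from $\partial\Omega$, and that the $d$-dimensional Hausdorff content of $\mathcal G$ exceeds $m_0>0$. Then
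\begin{equation}\label{E:LM}
\sup_{\mathcal K}|\nabla u|\le C\big(\sup_{\mathcal G}|\nabla u|\big)^\gamma\big(\sup_\Omega|\nabla u|\big)^{1-\gamma},
\end{equation}
where $C$ and $\gamma\in(0,1)$ depend only on $\Omega$, $\rho$, $m_0$, and the ellipticity and Lipschitz constants.

\begin{proof}[Proof of Lemma \ref{L:small}]
(i) As in \cite{JL,BM}, let $u(\cdot,s)=A^{-1/2}\sinh(s\sqrt A)F$. This function is harmonic on $M\times\real$, and $|\nabla u(x,0)|=|F(x)|$. Since $\|u(\cdot,s)\|\le|s|e^{|s|\omega}$, interior estimates give $|\nabla u|\le C_\epsilon e^{2\epsilon\omega}$ on $\Omega=3B\times(-\epsilon,\epsilon)$.

Use normal coordinates at the center of $B$, and dilate all variables by $1/\epsilon$. Then $\Omega$ becomes a fixed cylinder. By bounded geometry, the ellipticity and Lipschitz constants of the equation are uniformly bounded for $\epsilon\le\epsilon_0$. The image of $G\times\{0\}$ has Hausdorff content at least $c\theta$. The claim follows from \eqref{E:LM} with $\mathcal G=G\times\{0\}$ and $\mathcal K=2B\times\{0\}$.

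(ii) Take $\theta=1/4$. By the Lebesgue density theorem, there are $\rho>0$ and a ball $B_0$ of radius $\epsilon\le\epsilon_0$ such that the density of $\mu$ is at least $\rho$ on at least half of $B_0$. Every point of $K$ lies in the last ball of a chain $B_0,B_1,\ldots$ of bounded length, where the balls have radius $\epsilon$ and $B_{i+1}\subseteq2B_i$. Since $\sup_K|F|\ge c$, repeated use of (i) with $G=B_i$ gives $\sup_{B_0}|F|\ge e^{-C(1+\omega)}$.

One more application of (i) shows that, for a larger $C$, the set $\{x\in B_0:|F(x)|\le e^{-C(1+\omega)}\}$ has volume less than $|B_0|/4$. The claim follows with $p_0=\rho|B_0|/4$.
\end{proof}

\subsection{Peak Functions}

We use two results from complex analysis.
\begin{enumerate}
\item (H\"ormander's estimate \cite{Dem}) Let $X$ be a Stein manifold with K\"ahler form $\beta$, and let $\psi$ be psh with $i\partial\bar\partial\psi+\operatorname{Ric}(\beta)\ge a\beta$ for some $a>0$. For every smooth, compactly supported $F_0$, there is $H$ with $\bar\partial H=\bar\partial F_0$ and $\int|H|^2e^{-\psi}\beta^d\le a^{-1}\int|\bar\partial F_0|^2e^{-\psi}\beta^d$.
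\item (a case of \cite[Main Theorem 0.2]{DK}) If psh functions $u_i$ converge in $L^1_{\mathrm{loc}}$ to a smooth function $u$, then $e^{-2u_i}\to e^{-2u}$ in $L^1_{\mathrm{loc}}$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{L:peak}]
Choose $\epsilon>0$ with $(1-\epsilon)\tau_2>\tau_1+\epsilon$, and set
\[
u=(1-\epsilon)\varphi_{E,\tau_2}+\epsilon\varphi.
\]
Then $u\le\varphi$, with equality off $D_{\tau_2}$, and $i\partial\bar\partial u\ge\epsilon\,i\partial\bar\partial\varphi$. By upper semicontinuity, $u<-\tau_1-\epsilon$ on a neighborhood of $E$ in $X_r$.

Let $z\in X_r\setminus D_{\tau_2}$ be a Lebesgue density point of that set, and use the coordinates \eqref{E:normal} centered at $z$. The functions
\[
u_t(\zeta)=t^{-1}(u-\varphi)(\sqrt t\,\zeta)
\]
are non-positive, and converge to zero in measure on every ball of $\mathbb C^d$. On each ball, $u_t+|\zeta|^2$ is psh for small $t$. By the compactness theorem for psh functions, $u_t\to0$ in $L^1_{\mathrm{loc}}$. Hence (ii) gives $e^{-2u_t}\to1$ in $L^1_{\mathrm{loc}}$.

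Let $\chi$ be a cutoff function with values in $[0,1]$, equal to $1$ on the unit ball of $\mathbb C^d$ and supported in the ball of radius $2$. For $N\ge1$, put
\[
F_0=\chi\big(\zeta/(N\sqrt t)\big)\,e^{Q(\zeta)/t}.
\]
Then $|F_0(z)|=e^{\varphi(z)/t}$ and $\|F_0\|_\cB\le1+o(1)$, where we use the same norm for functions that are not holomorphic. Apply (i) on $X_{r'}$ with $\beta=i\partial\bar\partial\varphi$ and $\psi=2u/t$. The Ricci form is bounded on $X_{r'}$, so we may take $a=\epsilon/t$ for small $t$. After rescaling $\zeta$ by $\sqrt t$, the estimate becomes
\begin{equation}\label{E:dbar}
(4\pi t)^{-d}\int_{X_{r'}}|H|^2e^{-2u/t}\,dm\le\frac{C}{\epsilon N^2}\int_{N\le|\zeta|\le2N}e^{-|\zeta|^2/4-2u_t(\zeta)}\,d\zeta
\end{equation}
for small $t$, with $C$ independent of $N$. As $t\to0$, the right side converges to a number $\delta_N^2$, and $\delta_N\to0$ as $N\to\infty$.

The function $F=F_0-H$ is holomorphic. Since $u\le\tilde\varphi$, \eqref{E:dbar} gives $\|H\|_\cB\le\delta_N+o(1)$. Since $H$ is holomorphic on $|\zeta|<\sqrt t$, the mean value inequality gives $|H(z)|\le C\|H\|_\cB\,e^{\varphi(z)/t}$. The first two assertions follow by taking $N$ large.

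Finally, $z\notin E$, so $F=-H$ on a fixed neighborhood of $E$ for small $t$. We may assume that $u<-\tau_1-\epsilon$ on this neighborhood. Then \eqref{E:dbar} and the mean value inequality give $\sup_E|F|\le Ce^{-(\tau_1+\epsilon)/t}$, which proves the third assertion.
\end{proof}

\end{document}
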